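\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PT}{\mathcal{P}([0,T])}

\title{From Roots to Atoms: A Short Proof of the\\
Atomic-Optimizer Theorem for Diffusion Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do finitely many noise levels suffice for an asymptotically optimal diffusion
training schedule? Ambrogioni et al.\ (2026) showed, through convex hulls and
Carath\'eodory's theorem, that a frozen-feature model with $p$ parameters has an optimal
schedule with at most $p(p+1)+1$ atoms. We give a direct proof. Among the optimal
schedules, take one whose vector of power moments is longest. One underdetermined linear
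system and the parallelogram law show that it is concentrated on the roots of a nonzero
polynomial of degree at most $p(p+1)+1$. No theorem of convex geometry is used. A small
change to the linear system lowers the bound to $p(p+1)/2$, which is the best possible
under the same hypotheses.
\end{abstract}

\section{Introduction}
Training a diffusion model requires a distribution from which to draw noise levels.
\citet{ambrogioni2026} choose this distribution by minimizing the asymptotic prediction
error of averaged stochastic gradient descent (SGD), weighted as in the evidence lower
bound (ELBO). Their main theorem (Proposition~6.2 in their paper) says that the minimum is
attained by a schedule with at most $p(p+1)+1$ atoms, where $p$ is the number of trainable
parameters.

Results of this kind are usually deduced from a general theorem about convex hulls or
about extreme points of sets of measures. Noise levels, however, are real numbers, and on
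the line there is a simple certificate of sparsity: a measure $\mu$ is concentrated on at
most $n$ points as soon as $\int h^2\,d\mu=0$ for some nonzero polynomial $h$ of degree at
most $n$. We produce this certificate directly.

\subsection{Contributions}

\paragraph{Existence: atoms as roots.}
We prove the theorem with its original hypotheses and bound
(Proposition~\ref{prop:main}). The saving comes from using one polynomial twice, first to
perturb an optimal schedule and then to count its atoms. The only background theorem is
the compactness of the probability measures on an interval. It serves only to ensure that
extrema are attained, and we prove it in Appendix~\ref{app:helly}.

\paragraph{Counting: the sharp bound.}
The same argument shows that $p(p+1)/2$ atoms suffice (Proposition~\ref{prop:half}). For
every $p$, an example shows that this number cannot be lowered
(Proposition~\ref{prop:sharp}). These two additions are not needed for the main proof.

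\section{Related Work}
Three routes to finitely supported optimizers are well established. The first, standard in
optimal experimental design \citep{pukelsheim1993}, goes through convex hulls. One
approximates integrals by finite convex combinations, shortens these by Carath\'eodory's
theorem, whose usual proof eliminates points one at a time, and passes to the limit.
\citet{ambrogioni2026} argue this way, as do \citet[Lemma~2.7]{schmid2026} for constrained
designs. The second route applies the theorem of \citet{richter1957} to a minimizer. That
theorem is proved by induction on the dimension together with Carath\'eodory's theorem
\citep[Section~8.1]{schmudgen2020}; see also \citet{bayer2006}. The third shows that
extreme points of a set of measures with finitely many prescribed integrals are finitely
supported \citep{karr1983,winkler1988,henrion2026}. Our proof is closest to this third
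route, in the elementary form given by \citet{pinelis2012}. There one takes an extreme
point, supplied by the Krein--Milman theorem, and perturbs it by a step function to bound
the size of any partition into sets of positive mass. One then takes a largest such
partition, shows that its cells cannot be split, and shows that each cell carries a point
mass. We keep the perturbation $(1\pm h)\mu$, which goes back at least to
\citet{douglas1964}, and we borrow two other familiar ideas. Maximizing a strictly convex
function is a standard way to find an extreme point \citep{phelps1966}. Locating atoms at
the roots of a polynomial is the principle of Gaussian quadrature, and \citet{ryu2015} and
\citet{riener2018} obtain Gaussian nodes by minimizing an auxiliary moment under
polynomial constraints. What we add is the pairing of a polynomial perturbation of degree
at most $n$ with the norm of the moments up to order $n$. This handles arbitrary
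continuous constraints and removes both the Krein--Milman theorem and the analysis of
partitions. We have not seen this pairing elsewhere.

\section{Noise allocation and its asymptotic objective}
We recall the problem posed by \citet{ambrogioni2026}. A \emph{schedule} is an element of
$\PT$, the set of Borel probability measures on the interval of diffusion times. Let
$J_t(x_t)$ be the Jacobian of the denoiser with respect to its $p$ parameters at the
population optimum, and let $\Sigma_t(x_t)$ be the covariance of the clean sample given
the noisy sample $x_t$. The curvature and the gradient noise at time $t$ are the symmetric
positive semidefinite $p\times p$ matrices
\[
A_t=\mathbb{E}\bigl[J_t^\top J_t\bigr],\qquad
B_t=\mathbb{E}\bigl[J_t^\top\Sigma_tJ_t\bigr].
\]
With $H[\mu]=\int A_t\,d\mu(t)$ and $\Gamma[\mu]=\int B_t\,d\mu(t)$, the objective is
\begin{equation}\label{eq:objective}
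\J(\mu)=\Tr\bigl(\bar A\,H[\mu]^{-1}\,\Gamma[\mu]\,H[\mu]^{-1}\bigr),
\qquad
\bar A=\int_0^T w(t)A_t\,dt,
\end{equation}
where $w=\dot{\mathrm{SNR}}\ge0$ is the ELBO weight. The matrix $H^{-1}\Gamma H^{-1}$ is
the asymptotic covariance of averaged SGD \citep{polyak1992}. As in the original theorem,
\eqref{eq:objective} is our starting point, and $\bar A$ is understood to be finite so
that the objective is defined.

\section{Optimal schedules on the roots of a polynomial}\label{sec:main}

\paragraph{Moment vectors.}
For a finite signed measure $\nu$ on $[0,T]$, write
\[
m_n(\nu)=\Bigl(\int t^k\,d\nu(t)\Bigr)_{k=0}^{n}\in\mathbb{R}^{n+1},
\]
and let $\|\cdot\|$ be the Euclidean norm. We write $h\mu$ for the signed measure with
density $h$ with respect to $\mu$. Convergence of schedules is weak convergence:
$\mu_j\to\mu$ means that $\int f\,d\mu_j\to\int f\,d\mu$ for every continuous $f$.

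\begin{theorem}[Helly]\label{thm:helly}
Every sequence in $\PT$ has a subsequence that converges in $\PT$.
\end{theorem}

\begin{proposition}[Atomic optimizer; \citealp{ambrogioni2026}]\label{prop:main}
Let $A_t$ and $B_t$ depend continuously on $t\in[0,T]$, with every $A_t$ positive
definite. Then $\J$ attains its minimum over $\PT$ at a schedule concentrated on at most
$p(p+1)+1$ points.
\end{proposition}

\begin{proof}
Put $n=p(p+1)+1$. The maps $H$, $\Gamma$ and $m_n$ are continuous on $\PT$. So is $\J$,
because $H[\mu]$ is an average of positive definite matrices and hence invertible. By
Theorem~\ref{thm:helly}, the minimizers of $\J$ form a nonempty sequentially compact set.
Choose a minimizer $\mu$ for which $\|m_n(\mu)\|$ is largest.

For a real polynomial $h$ of degree at most $n$, consider the conditions
\begin{equation}\label{eq:system}
\int h\,d\mu=0,\qquad \int h(t)A_t\,d\mu(t)=0,\qquad \int h(t)B_t\,d\mu(t)=0 .
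\end{equation}
Since the matrices are symmetric, these are $n$ homogeneous linear equations in the $n+1$
coefficients of $h$. Take a nonzero solution, scaled so that $|h|\le1$ on $[0,T]$. Then
$\mu_\pm=(1\pm h)\mu$ are schedules with the same $H$ and $\Gamma$ as $\mu$, so both are
minimizers. By the choice of $\mu$ and the parallelogram law,
\begin{equation}\label{eq:parallelogram}
2\|m_n(\mu)\|^2\;\ge\;\|m_n(\mu_+)\|^2+\|m_n(\mu_-)\|^2
\;=\;2\|m_n(\mu)\|^2+2\|m_n(h\mu)\|^2 .
\end{equation}
Thus $\int t^kh(t)\,d\mu(t)=0$ for $0\le k\le n$. As $h$ is a linear combination of these
powers of $t$, we get $\int h^2\,d\mu=0$. Hence $\mu$ is concentrated on the roots of $h$,
of which there are at most $n$.
\end{proof}

The proof does not use the particular form of \eqref{eq:objective}. It therefore also
covers the extension, noted by \citet{ambrogioni2026}, to any continuous function of the
pair $(H[\mu],\Gamma[\mu])$.

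\section{From existence to the sharp number of atoms}
The objective \eqref{eq:objective} is nonnegative, linear in $\Gamma$, and homogeneous in
$H$. We can therefore drop the equations for $\Gamma$ from \eqref{eq:system} and preserve
$H$ only up to a scalar. The resulting count is the one familiar from classical design
criteria, which depend on a single information matrix \citep[Chapter~8]{pukelsheim1993}.

\begin{proposition}[Improved bound]\label{prop:half}
Under the hypotheses of Proposition~\ref{prop:main}, some minimizer of $\J$ is
concentrated on at most $p(p+1)/2$ points.
\end{proposition}

\begin{proof}
Put $n=p(p+1)/2$, and again choose a minimizer $\mu$ for which $\|m_n(\mu)\|$ is largest.
For a polynomial $h$ of degree at most $n$ and a real number $a$, the conditions
\[
\int h\,d\mu=0,\qquad \int h(t)A_t\,d\mu(t)=a\,H[\mu]
\]
are $n+1$ homogeneous linear equations in $n+2$ unknowns. Take a nonzero solution, scaled
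so that $|h|\le1$ on $[0,T]$ and $|a|<1$. The polynomial $h$ is nonzero, since $h=0$ would
force $a=0$.

The schedules $\mu_\pm=(1\pm h)\mu$ satisfy $H[\mu_\pm]=(1\pm a)H[\mu]$ and
$\Gamma[\mu_+]+\Gamma[\mu_-]=2\Gamma[\mu]$. Hence
$(1+a)^2\J(\mu_+)+(1-a)^2\J(\mu_-)=2\J(\mu)$, that is,
\[
(1+a)^2\bigl(\J(\mu_+)-\J(\mu)\bigr)+(1-a)^2\bigl(\J(\mu_-)-\J(\mu)\bigr)+2a^2\J(\mu)=0 .
\]
The first two terms are nonnegative because $\mu$ is a minimizer. The third is nonnegative
because $\bar A$ and $\Gamma[\mu]$ are positive semidefinite. So all three vanish, and
both $\mu_\pm$ are minimizers. Now \eqref{eq:parallelogram} applies and gives
$\int h^2\,d\mu=0$ as before.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $p\ge1$, and let $w\ge0$ satisfy $0<W<\infty$, where $W=\int_0^Tw\,dt$. There are
continuous positive definite $A_t$ and $B_t$ for which $\J$ has a unique minimizer, and
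this minimizer has exactly $n=p(p+1)/2$ atoms.
\end{proposition}

\begin{proof}
Let $D_1,\dots,D_{n-1}$ be a basis of the traceless symmetric matrices, and put
$D_n=-\sum_{i<n}D_i$. Then $\sum_ic_iD_i=0$ exactly when all the $c_i$ are equal. Fix
distinct times $t_1,\dots,t_n\in[0,T]$ and put $g(t)=\prod_i(t-t_i)^2$. Let $L_t$ be the
Lagrange interpolant with $L_{t_i}=D_i$; it is symmetric and traceless for every $t$.
Define
\[
M=\frac{\int_0^T w(t)L_t\,dt}{\int_0^T w(t)g(t)\,dt},\qquad
A_t=I+\varepsilon\bigl(L_t-g(t)M\bigr),\qquad
B_t=\bigl(1+g(t)\bigr)A_t,
\]
with $\varepsilon>0$ small enough that every $A_t$ is positive definite. Then
$\bar A=WI$, $\Tr A_t=p$, and $A_{t_i}=I+\varepsilon D_i$. For any schedule $\mu$, writing
$H=H[\mu]$,
\[
\frac{\J(\mu)}{W}=\Tr H^{-1}+\int g(t)\,\Tr\bigl(H^{-1}A_tH^{-1}\bigr)\,d\mu(t).
\]
Since $\Tr H=p$, applying $\lambda+\lambda^{-1}\ge2$ to the eigenvalues of $H$ gives
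$\Tr H^{-1}\ge p$, with equality exactly when $H=I$. The integral is nonnegative and
vanishes exactly when $\mu$ is concentrated on $\{t_1,\dots,t_n\}$. Thus $\J(\mu)\ge Wp$,
with equality exactly when $\mu=\sum_ic_i\delta_{t_i}$ and $\sum_ic_iD_i=0$. The unique
minimizer is therefore $\frac1n\sum_i\delta_{t_i}$.
\end{proof}

\section{Discussion}
The number of atoms comes from comparing $n$ linear conditions with the $n+1$ coefficients
of a polynomial. The proof also gives a rule for selecting atomic optimizers: every
optimizer with a longest moment vector is atomic. Some selection is necessary, since all
schedules are optimal when $A_t$ and $B_t$ are constant.

\paragraph{Limitations.}
Counting roots requires the noise level to be a real number, whereas the classical routes
apply on far more general spaces. Proposition~\ref{prop:sharp} concerns the class of
matrix curves allowed by the theorem, and we do not claim that its example comes from a
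particular denoiser. We leave aside the square-root law that \citet{ambrogioni2026} obtain
for independent learners. Its exact part, the minimization of $\sum_b\alpha_b/\mu_b$ over
bin masses $\mu_b$, is an instance of the Cauchy--Schwarz inequality, and its entropy form
rests on a heuristic approximation.

\paragraph{Open problems.}
The schedules computed by \citet{ambrogioni2026} put nearly all their mass on five or
fewer noise levels, even for $p=288$. By Proposition~\ref{prop:sharp}, continuity and
positivity alone cannot explain this. It would be useful to identify properties of trained
denoisers that do.

\begin{thebibliography}{99}

\bibitem[Ambrogioni et~al.(2026)]{ambrogioni2026}
L.~Ambrogioni, G.~Franzese, A.~Foresti, G.~Raya, B.~Nguyen, G.~Batzolis, Y.~Takida,
N.~Murata, C.-H. Lai, and Y.~Mitsufuji.
From atoms to entropy: Optimal noise allocation for diffusion training in the convex
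regime. arXiv:2607.20540, 2026.

\bibitem[Bayer and Teichmann(2006)]{bayer2006}
C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem.
\emph{Proc. Amer. Math. Soc.}, 134:3035--3040, 2006.

\bibitem[Douglas(1964)]{douglas1964}
R.~G. Douglas. On extremal measures and subspace density.
\emph{Michigan Math. J.}, 11:243--246, 1964.

\bibitem[Henrion et~al.(2026)]{henrion2026}
D.~Henrion, M.~Kru\v{z}\'{\i}k, and S.~Weis.
Extreme points and faces in the moment problem. arXiv:2606.21391, 2026.

\bibitem[Karr(1983)]{karr1983}
A.~F. Karr. Extreme points of certain sets of probability measures, with applications.
\emph{Math. Oper. Res.}, 8(1):74--85, 1983.

\bibitem[Phelps(1966)]{phelps1966}
R.~R. Phelps. \emph{Lectures on Choquet's Theorem}. Van Nostrand, 1966.

\bibitem[Pinelis(2012)]{pinelis2012}
I.~Pinelis. On the extreme points of moments sets. arXiv:1204.0249, 2012.

\bibitem[Polyak and Juditsky(1992)]{polyak1992}
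B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.}, 30(4):838--855, 1992.

\bibitem[Pukelsheim(1993)]{pukelsheim1993}
F.~Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem[Richter(1957)]{richter1957}
H.~Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
\emph{Bl. Deutsch. Ges. Versicherungsmath.}, 3:147--162, 1957.

\bibitem[Riener and Schweighofer(2018)]{riener2018}
C.~Riener and M.~Schweighofer.
Optimization approaches to quadrature: New characterizations of Gaussian quadrature on the
line and quadrature with few nodes on plane algebraic curves, on the plane and in higher
dimensions. \emph{J. Complexity}, 45:22--54, 2018. arXiv:1607.08404.

\bibitem[Ryu and Boyd(2015)]{ryu2015}
E.~K. Ryu and S.~P. Boyd. Extensions of Gauss quadrature via linear programming.
\emph{Found. Comput. Math.}, 15:953--971, 2015.

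\bibitem[Schmid et~al.(2026)]{schmid2026}
J.~Schmid, P.~Seufert, J.~Schwientek, T.~Seidel, and K.-H. K\"ufer.
An adaptive discretization algorithm for locally optimal experimental design with
constraints. arXiv:2604.18511, 2026.

\bibitem[Schm\"udgen(2020)]{schmudgen2020}
K.~Schm\"udgen. Ten lectures on the moment problem. arXiv:2008.12698, 2020.

\bibitem[Winkler(1988)]{winkler1988}
G.~Winkler. Extreme points of moment sets.
\emph{Math. Oper. Res.}, 13(4):581--587, 1988.

\end{thebibliography}

\appendix

\section{Compactness of the Set of Schedules}\label{app:helly}
For completeness, here is the textbook proof of Theorem~\ref{thm:helly}. Each schedule
$\mu_j$ is the image of Lebesgue measure on $(0,1)$ under its nondecreasing quantile
function $q_j(u)=\min\{t\in[0,T]:\mu_j([0,t])\ge u\}$. By a diagonal argument, pass to a
subsequence along which $q_j$ converges at every rational in $(0,1)$, and let
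$q=\liminf_jq_j$. For rational $r\in(u,1)$ we have $q(u)\le\limsup_jq_j(u)\le q(r)$, so
$q_j(u)\to q(u)$ wherever $q$ is continuous. Since $q$ is nondecreasing, this excludes
only countably many $u$. For continuous $f$, bounded convergence now gives
\[
\int f\,d\mu_j=\int_0^1f(q_j(u))\,du\;\longrightarrow\;\int_0^1f(q(u))\,du=\int f\,d\mu,
\]
where $\mu\in\PT$ is the image of Lebesgue measure under $q$. \qed

\end{document}
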